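# The Resolution of Spectral Rank Determination in Deviance Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Carvalho choose the rank of a deviance matrix factorization from the eigenvalues of the saturated fit, which is an entrywise transformation of the data. We determine how far this approach can be improved by changing both the transformation and the rule that reads the spectrum. We take $p$ proportional to $n$, linear predictors in a fixed compact interval, and a fixed maximum rank of at least four. The transformation is nonrandom and common to all entries, and the rule must tolerate errors in the singular values equal to an arbitrarily small fixed fraction of the noise level. The weakest factor that such a method can resolve is then given, up to constants, by a scalar bias–variance problem. Its singular value is of order $n$ for binomial data with the logit link. With the log link it is $n^{1-\Theta(1/\log\log n)}$ for Poisson data and $n^{1-\alpha/2+o(1)}$ for negative binomial data, where $\alpha\in(0,1)$ is an explicit harmonic measure. A low-rank likelihood fit resolves any order above $\sqrt n$ in all three cases. The lower bound comes from models of ranks $q$ and $1+\binom q2$ whose transformed data have nearly equal spectra.

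## 1 Introduction

The rank of a noisy matrix is usually read from its singular values. If an $n$-by-$p$ matrix with $p\asymp n$ is a low-rank signal plus independent Gaussian noise, every signal singular value well above $\sqrt n$ separates from the rest of the spectrum.

The deviance matrix factorization (DMF) of Wang and Carvalho [1] places the low-rank structure behind a link function $g$. The entries of $X$ are independent draws from an exponential family, with

$$g(\mathbb E X)=\eta=\Lambda V^\top .$$

To find the rank of $\eta$, they apply the eigenvalue gap rule of Onatski [2] to the saturated fit $\hat\eta=g(X)$:

$$\hat q=\max\{j\le q_{\max}: s_j(\hat\eta)^2-s_{j+1}(\hat\eta)^2\ge\delta\}. \tag{1}$$

Here $s_1\ge s_2\ge\cdots$ denote singular values. Their argument treats $g(X)$ as $\eta$ plus centered noise, after dropping a second-order term.

That term matters. For a transformation $f$, the mean of $f(X)$ is an entrywise function of $\eta$, and a nonlinear function can create extra singular values of order $n$. One can try to remove them with a less biased $f$, at the price of more noise. One can also hope that a better rule than (1) would tell them apart from real factors. We find the limit of both remedies together.

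### 1.1 Related Work: Transformed PCA

Spurious factors caused by a nonlinear link are known in psychometrics [3], and rank inflation is a recognized obstacle to spectral initialization [4]. The shortcomings of transforming small counts are documented in [5, 6], and [7] corrects PCA for Poisson sampling error. Entrywise maps that preserve rank constraints exactly are studied in [8].

There are also positive results. Spectral methods work when the mean itself has low rank [9, 10]. Entrywise transformation can be optimal when all signal entries tend to zero [11], and [12] describes the transformed spectrum in that regime. For generalized factor models, the likelihood criterion of Chen and Li [13] recovers factors not much stronger than $\sqrt n$.

To our knowledge, this literature leaves two questions open:

- When strong factors are present, how weak a further factor can be resolved after the best transformation, which may depend on $n$?
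- Can the spectrum as a whole distinguish spurious factors from real ones?

### 1.2 Our Contributions

We answer both questions for the tolerant rules defined in Section 2, with $p\asymp n$ and bounded predictors.

- For every bounded nonrandom transformation and every $q\ge3$, we construct models of ranks $q$ and $1+\binom q2$ whose observed singular values agree to any fixed fraction of the noise level.
- The resulting lower bound on the resolvable factor strength is attained, up to a constant, by thresholding.
- We evaluate this limit for the main families of [1]; see Table 1.
- For binomial data, one pair of models, of rank $2$ and of any fixed larger rank, defeats all transformations at once. This includes transformations chosen from the data.

**Table 1.** Smallest resolvable singular value of $\eta$. The constants $\rho$ and $\alpha$ are defined in Theorem 4.2.

| Family | Link | Resolution |
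|---|---|---|
| Gaussian, Poisson | identity | $\asymp\sqrt n$ |
| Gamma | log | $\asymp\sqrt n$ |
| Negative binomial | log | $n^{1-\alpha/2+o(1)}$ |
| Poisson | log | $n^{1-(\log\rho+o(1))/\log\log n}$ |
| Binomial | logit | $\asymp n$ |

The scalar problem that we arrive at is of a known type [14], and the tools used to evaluate it are also known. Complex analysis is applied to such problems in [15], interpolation by Blaschke products is classical [16], and a Poisson calculation like ours appears for another functional in [17]. Our main contribution is the reduction of rank determination to this problem, through the construction in Section 3.

### 1.3 Organization of the Paper

Section 2 defines spectral rules and their resolution. Section 3 gives the construction, and Section 4 states the main results. Section 5 concludes. Proofs are in the Appendix.

## 2 Spectral Rank Determination

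### 2.1 Model and Transformations

Let $F_t$ be the law of an entry with linear predictor $t$, so that $X_{ij}\sim F_{\eta_{ij}}$ independently. We assume throughout:

- **C1.** The entries of $\eta$ lie in a fixed compact interval $I$ of length $|I|>0$.
- **C2.** The map $t\mapsto F_t$ is continuous in total variation on $I$ and does not depend on $n$.
- **C3.** $c_0n\le p\le n$ for a fixed $c_0>0$.

Functions act entrywise on vectors and matrices. A *transformation* is a bounded measurable real function $f$. It may depend on $n$, the family and $I$, so an unbounded function can be clipped at a level that grows with $n$. Put

$$M_f(t)=\mathbb E_tf,\qquad \sigma(f)^2=\sup_{t\in I}\operatorname{Var}_tf,\qquad A(f)=\sup f-\inf f .$$

The function $M_f$ is continuous by C2. The *noise level* of $f$ is

$$\tau(f)=\sigma(f)\sqrt n+A(f)\log n .$$

With high probability, the operator norm $\|f(X)-M_f(\eta)\|$ is $O(\tau(f))$. The second term in $\tau(f)$ matters only when single entries can be nearly as large as the norm of the whole noise matrix.

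The scalar problem that governs our results is

$$\omega_n=\inf_f\Big\{\sup_{t\in I}|M_f(t)-t|+\frac{\tau(f)}n\Big\}. \tag{2}$$

Constant functions give $\omega_n\le|I|/2$. Also $\omega_n>0$, because the bias is at least $(|I|-A(f))/2$.

### 2.2 Resolution

Fix $q_{\max}$ and a tolerance $\gamma\in(0,1]$. Let $\mathcal H(d)$ be the set of matrices satisfying C1 whose rank is at most $q_{\max}$ and whose nonzero singular values are all at least $d$.

A *spectral rule* is a transformation $f$ together with an arbitrary function $R$ of the full vector of singular values $s(f(X))$. It *resolves level* $d$ if, for every $\eta\in\mathcal H(d)$, the following holds with probability at least $3/4$:

$$R(s)=\operatorname{rank}\eta\quad\text{for all $s$ with }\|s-s(f(X))\|_\infty\le\gamma\,\tau(f).$$

The *resolution* $d_n$ is the infimum of the levels resolved by some spectral rule.

The function $R$ may use thresholds, gaps, ratios, or tuning constants computed from the spectrum. Its answer only has to survive a perturbation that is a small fraction of the noise level.

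Constants $c,C>0$ may depend on the family, $I$, $c_0$, $\gamma$ and the ranks. They never depend on $n$, and they depend on $f$ only in Proposition 4.4.

## 3 Construction

### 3.1 Corner Designs

Fix integers $N\ge k\ge2$ and a small $\theta>0$, and let $\ell=\lfloor\theta n\rfloor$. Divide the first $N\ell$ rows into $\ell$ *groups* of size $N$. Divide the first $k\ell$ columns into $k$ *classes* of size $\ell$. These rows and columns meet in the *corner*. We take $\theta$ small enough that at least $\ell$ rows and $\ell$ columns remain.

For $B\in\mathbb R^{N\times k}$ and $\beta\in\mathbb R$, define an $n$-by-$p$ matrix $[B,\beta]$ as follows. In the $a$-th row of any group and any column of class $l$, its entry is $B_{al}$. Outside the corner, its entries equal $\beta$.

Call $B$ and $B'$ *matched* if

$$B^\top\mathbf 1=B'^\top\mathbf 1\qquad\text{and}\qquad B^\top B=B'^\top B' .$$

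### 3.2 Matching the Means

For a continuous function $M$ on $I$, define its oscillation and its midpoint defect by

$$D=\max M-\min M,\qquad J=\max_{s,t\in I}\Big|M(s)+M(t)-2M\Big(\frac{s+t}2\Big)\Big|\le 2D .$$

Fix $q\ge3$, and put $r=q-1$ and $k=r(r+1)/2=\binom q2$. Define the injective linear map

$$h:\mathbb R^r\to\mathbb R^k,\qquad h(t)=\Big(\frac{t_i+t_j}2\Big)_{1\le i\le j\le r}.$$

The set $h(I^r)$ has dimension $r$. When $J>0$, its image under $M$ spreads in all $k$ directions, and this spread can conceal real factors.

**Lemma 3.1.** *There is an $N=N(q)$ with the following property. Let $M$ be continuous with $J>0$. Then there are $u,u'\in I^{N\times k}$, a point $t^\circ\in I$, and a number $\varepsilon$ with $|\varepsilon|=|I|J/(4D)$, such that:*

1. *$M(u)$ and $M(u')$ are matched.*
2. *All rows of $u$ lie in $h(I^r)$, and they include $h(t)$ for every vertex $t$ of $I^r$.*
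3. *The rows of $u'$ include $t^\circ\mathbf 1$ and $t^\circ\mathbf 1+\varepsilon e_l$ for $l=1,\dots,k$.*
4. *The rows of $M(u)$ affinely span $\mathbb R^k$.*

### 3.3 Adding the Noise

Matched matrices give corner designs with equal singular values. After noise $E$ is added, Weyl's inequality only shows agreement within $2\|E\|$. The next lemma improves this to any fixed fraction of the noise level.

**Lemma 3.2.** *Fix $N,k,\theta,C_1$ and $\gamma'>0$. Let $E$ be an $n$-by-$p$ matrix with i.i.d. entries such that $\Pr(\|E\|>C_1\tau)\le1/n$ for some $\tau>0$. With probability $1-o(1)$, uniformly in the law of $E$,*

$$\big\|s([B,\beta]+E)-s([B',\beta]+E)\big\|_\infty\le\gamma'\tau$$

*holds simultaneously for all $\beta$ and all matched $B,B'$.*

## 4 Theoretical Guarantees

### 4.1 The Resolution of Spectral Rules

**Theorem 4.1.** *Assume C1–C3 and fix $\gamma\in(0,1]$.*

*(i) Fix $q\ge3$ and let $q'=1+\binom q2$. For all large $n$ and every transformation $f$, there are matrices $\eta,\eta'$ with entries in $I$ such that*

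$$\operatorname{rank}\eta=q,\quad s_q(\eta)\ge cn,\qquad \operatorname{rank}\eta'=q',\quad s_{q'}(\eta')\ge cn\omega_n .$$

*Their data matrices $X,X'$ can be coupled so that, with probability $1-o(1)$ uniformly in $f$,*

$$\|s(f(X))-s(f(X'))\|_\infty\le\gamma\,\tau(f).$$

*(ii) If $q_{\max}\ge4$ is fixed, then $cn\omega_n\le d_n\le Cn\omega_n$ for all large $n$. The upper bound is attained by counting the singular values above a threshold.*

**Remark 4.1.** Part (i) does not assume that $f$ is monotone or that $M_f$ is close to linear. Part (ii) says that no tolerant rule improves on thresholding by more than a constant factor.

### 4.2 Dependence on the Factorization Family

**Theorem 4.2.** *Assume C1–C2.*

*(a) If two of the laws $F_t$ are not mutually singular, then $\omega_n\ge cn^{-1/2}$. If some function $f$ satisfies $\mathbb E_tf=t$ on $I$ and $\sup_I\mathbb E_tf^4<\infty$, then $\omega_n\le Cn^{-1/2}$.*

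*(b) For the binomial family with a fixed number of trials and the logit link, $\omega_n\asymp1$.*

*(c) For the Poisson family with the log link and means ranging over $[\mu_0,\mu_1]$,*

$$\log\frac1{\omega_n}=(\log\rho+o(1))\frac{\log n}{\log\log n},\qquad \rho=\frac{\sqrt{\mu_1}+\sqrt{\mu_0}}{\sqrt{\mu_1}-\sqrt{\mu_0}} .$$

*(d) Consider the negative binomial family with variance $\mu+\mu^2/\phi$, fixed $\phi>0$, and the log link. Let $[z_0,z_1]$ be the range of $\mu/(\mu+\phi)$, and let*

$$\Omega=\{z\in\mathbb C:|z|<\sqrt{z_1}\}\setminus[z_0,z_1].$$

*Let $H$ be the harmonic function on $\Omega$ with boundary values $0$ on the slit and $1$ on the circle. Then*

$$\omega_n=n^{-\alpha/2+o(1)},\qquad \alpha=H(0)\in(0,1).$$

**Remark 4.2.** Part (a) gives the first two rows of Table 1, with $f(x)=x$ and $f(x)=\log x+\text{const}$. In part (d), reflection in the circle turns $H$ into the potential of two real slits, which gives

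$$\alpha=\frac{\int_0^{z_0}Q(x)^{-1/2}\,dx}{\int_{-\sqrt{z_1}}^{z_0}Q(x)^{-1/2}\,dx},\qquad Q(x)=(z_0-x)(z_1-x)(1-x)\Big(\frac{z_1}{z_0}-x\Big).$$

For $\phi=5$ and means between $1$ and $20$, we get $\alpha\approx0.52$ and a resolution of about $n^{0.74}$.

**Remark 4.3.** The losses in (b)–(d) come from the method. A standard argument (compare [13]) shows that the data carry more information. Let $\tilde\eta$ minimize the deviance over matrices with entries in $I$ and rank at most $q_{\max}$. In these three families the log-likelihood of an entry is uniformly strongly concave on $I$. With $G$ the score matrix at $\eta$, this gives

$$c\|\tilde\eta-\eta\|_F^2\le\langle G,\tilde\eta-\eta\rangle\le\sqrt{2q_{\max}}\,\|G\|\,\|\tilde\eta-\eta\|_F .$$

By (4) in the Appendix, $\|G\|=O_P(\sqrt n)$. Thresholding the singular values of $\tilde\eta$ therefore recovers the rank on $\mathcal H(d)$ whenever $d/\sqrt n\to\infty$.

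### 4.3 Strong Factors

For binomial data, the two models need not depend on the transformation, and their ranks can be arbitrarily far apart.

**Theorem 4.3.** *Assume C1 and C3 for the binomial family with a fixed number $w$ of trials and the logit link. Fix $K\ge3$ and $\gamma>0$. For large $n$, there are $\eta,\eta'$ of ranks $2$ and $K$, with all nonzero singular values at least $cn$, whose data can be coupled so that*

$$\Pr\Big(\|s(f(X))-s(f(X'))\|_\infty\le\gamma A(f)\sqrt n\ \text{ for all }f:\{0,\dots,w\}\to\mathbb R\Big)\to1 .$$

We now return to rule (1). The saturated fit is infinite at zero counts, so some finite version of it must be used, such as $\log(x+\tfrac12)$.

**Proposition 4.4.** *Assume C1 and C3 for one of the families in Theorem 4.2(b)–(d). Let $f$ be a fixed nondecreasing function, nonconstant on the support, with $\sup_I\mathbb E_tf^4<\infty$. Fix $q\ge3$ and suppose $1+\binom q2\le q_{\max}<p$. Then there are matrices $\eta$ of rank $q$ with $s_q(\eta)\ge cn$ for which rule (1), applied to $f(X)$ with any $\delta=o(n^2)$, satisfies*

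$$\Pr\Big(\hat q\ge1+\binom q2\Big)\to1 .$$

**Remark 4.4.** Proposition 4.3 of [1] is formulated for moderate $n$ and $p$. Proposition 4.4 shows that its consistency conclusion does not extend to the proportional limit for these families, even when every factor is strong.

## 5 Conclusion

For tolerant spectral rules, choosing a transformation for rank determination reduces to the scalar problem (2). In the three count models above, even the best choice is polynomially worse than a low-rank likelihood fit. This supports determining the rank from a constrained fit of rank $q_{\max}$ in place of the saturated fit.

Our lower bound does not cover rules that use singular vectors or that depend on spectral detail finer than every fixed fraction of the noise level. It also leaves out ranges of means that grow with $n$ and, outside the binomial family, transformations chosen from the data. Whether any of these changes the exponents in Table 1 within a transform-and-decompose procedure remains open.

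## Appendix A. Proofs

We use two published bounds. Let $E$ have independent centered entries and at most $m\le n$ rows and columns. If the entries have variance at most $\sigma^2$ and absolute value at most $A$, then by [18]

$$\Pr\big(\|E\|>C\sigma\sqrt m+CA\sqrt{\log n}\big)\le 1/n . \tag{3}$$

Without boundedness, [19] gives

$$\mathbb E\|E\|\le C\sqrt m\,\max_{i,j}(\mathbb E E_{ij}^4)^{1/4}. \tag{4}$$

In both bounds $C$ is universal.

We also need the classical fact that a small midpoint defect forces near-linearity. Let $L$ be the chord of $M$ over $I$, and let $x$ maximize $|M-L|$. The reflection through $x$ of the nearer endpoint is a point $x'\in I$. Hence $2|(M-L)(x)|\le|(M-L)(x')|+J$, and so

$$\|M-L\|_\infty\le J,\qquad |M(t+\varepsilon)-M(t)|\le \frac{D|\varepsilon|}{|I|}+2J . \tag{5}$$

### A.1 Proof of Lemma 3.1

Matching is preserved by affine changes of $M$. We may therefore assume that $M(I)=[-\frac12,\frac12]$, so that $D=1$. Choose $t^\circ$ with $M(t^\circ)=0$. Constants in this proof depend only on $q$.

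**1) The image of $h(I^r)$ spreads in every direction.** Let $T$ be a list of four points: a minimizer of $M$, a maximizer of $M$, and a pair $s,s'$ attaining $J$. For $t\in T^r$ put $y_t=M(h(t))$, and let

$$\Sigma=\sum_t y_ty_t^\top,\qquad y_+=\sum_ty_t .$$

Take a unit vector $x=(x_{ij})_{i\le j}$, with the convention $x_{ji}=x_{ij}$, and let $a=\max_t|x^\top y_t|$.

For $i<j$, form the mixed difference of $x^\top y_t$ over $(t_i,t_j)\in\{s,s'\}^2$, holding the other coordinates fixed. Only coordinate $(i,j)$ of $y_t$ depends on both variables, so the difference equals $\pm Jx_{ij}$. Thus $|x_{ij}|\le4a/J$.

Next, moving $t_i$ from the minimizer to the maximizer gives $|x_{ii}|\le2a+\sum_{j\ne i}|x_{ij}|$. Since $J\le2$ and $|x|=1$, it follows that $a\ge cJ$. Therefore

$$\Sigma\succeq cJ^2I_k . \tag{6}$$

**2) Moment matching.** Since $|\varepsilon|=|I|J/4\le|I|/2$, we can choose its sign so that $t^\circ+\varepsilon\in I$. Then $M(t^\circ\mathbf 1+\varepsilon e_l)=\zeta e_l$, where $|\zeta|\le3J$ by (5). By (6), there is an integer $W=W(q)$ with $\zeta^2I_k\preceq W\Sigma/2$.

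The first list of vectors consists of $W$ copies of each $y_t$. Its sum is $Wy_+$, and its sum of outer products is $W\Sigma$.

The second list starts with $\zeta e_1,\dots,\zeta e_k$ and $W_1$ copies of

$$v=(Wy_+-\zeta\mathbf 1)/W_1 .$$

Its sum is then also $Wy_+$. By Cauchy–Schwarz,

$$W_1vv^\top\preceq\frac2{W_1}\big(4^rW^2\Sigma+k\zeta^2I_k\big).$$

For a large integer $W_1=W_1(q)$, we therefore have $W_1vv^\top\preceq W\Sigma/2$ and $v\in[-\frac12,\frac12]^k$.

The remainder $W\Sigma-\zeta^2I_k-W_1vv^\top$ is positive semidefinite with bounded trace. Write it as $\sum_{l=1}^kb_lb_l^\top$. Append to the second list $W_2$ copies of each of the vectors $\pm b_l/\sqrt{2W_2}$. For a large integer $W_2=W_2(q)$, these lie in $[-\frac12,\frac12]^k$. The two lists now have equal sums and equal sums of outer products.

**3) Return to the predictor scale.** Use $h(t)$ as the preimage of $y_t$, and $t^\circ\mathbf 1+\varepsilon e_l$ as the preimage of $\zeta e_l$. Every other vector in the second list has a preimage in $I^k$, by the intermediate value theorem in each coordinate.

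Pad the shorter list with copies of $t^\circ\mathbf 1=h(t^\circ\mathbf 1)$, whose image is zero. Then append to both lists $t^\circ\mathbf 1$ and the points $h(t)$ for all vertices $t$ of $I^r$. The common length $N$ depends only on $q$. Taking the lists as the rows of $u$ and $u'$ gives properties 1–3. Property 4 follows from (6) and the presence of a zero row in $M(u)$. ∎

### A.2 Proof of Lemma 3.2

Write $\mathcal D(Y)=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$. The $p$ largest eigenvalues of $\mathcal D(Y)$ are the singular values of $Y$. We construct an orthogonal map that carries one mean exactly to the other and almost preserves $\mathcal D(E)$.

**1) A common frame.** Let $\Xi\in\mathbb R^{N\times(N-1)}$ have orthonormal columns spanning $\mathbf 1^\perp$. Let $U\in\mathbb R^{(n+p)\times(N-1)}$ equal $\ell^{-1/2}\Xi$ on each row group and zero elsewhere.

Let the columns of $Z$ be the normalized indicators of the grouped rows, the remaining rows, each column class, and the remaining columns. Then $\Phi=(U,Z)$ has a bounded number of columns, and they are orthonormal.

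If $B$ and $B'$ are matched, they have the same column means, and $\Xi^\top B$ and $\Xi^\top B'$ have the same Gram matrix. So $\Xi^\top B'=O\,\Xi^\top B$ for an orthogonal $O$. With $\Phi'=(UO,Z)$, there is consequently one symmetric matrix $\Gamma$ such that

$$\mathcal D([B,\beta])=\Phi\Gamma\Phi^\top,\qquad \mathcal D([B',\beta])=\Phi'\Gamma\Phi'^\top . \tag{7}$$

**2) The noise treats both frames alike.** Partition $[-C_1\tau,C_1\tau]$ into a bounded number of intervals of length at most $\gamma'\tau/2$. Let $P$ be the spectral projection of $\mathcal D(E)$ for one of them. We claim that, for a random scalar $a$,

$$U^\top PU=aI_{N-1}+O_P(\ell^{-1/2}),\qquad U^\top PZ=O_P(\ell^{-1/2}). \tag{8}$$

Permuting rows within groups preserves the law of $E$ and fixes $Z$. It thus suffices to treat $P$ as fixed and to replace $\Xi$ in group $i$ by $\Pi_i\Xi$, where the $\Pi_i$ are independent uniform permutation matrices.

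For columns $\xi,\xi'$ of $\Xi$, the corresponding entry of $U^\top PU$ is then

$$\ell^{-1}\sum_{i,j}(\Pi_i\xi)^\top P_{ij}(\Pi_j\xi'),$$

where $P_{ij}$ is the block of $P$ for groups $i$ and $j$.

The terms with $i=j$ are independent and bounded by one. Their means are $a_i\,\xi^\top\xi'$, because $\mathbb E\,\Pi_i^\top P_{ii}\Pi_i$ has the form $a_iI_N+a_i'\mathbf 1\mathbf 1^\top$.

The terms with $i\ne j$ are centered, since $\mathbb E\,\Pi_i\xi=0$. Two of them are uncorrelated unless they involve the same unordered pair. Their total contribution has second moment at most

$$2\ell^{-2}\sum_{i,j}\|P_{ij}\|_F^2\le2N/\ell .$$

Similarly, an entry of $U^\top PZ$ is a sum of independent centered terms with total variance at most $1/\ell$. This proves (8). In particular,

$$\Phi^\top P\Phi-\Phi'^\top P\Phi'=o_P(1)\quad\text{uniformly in }O. \tag{9}$$

**3) The rotation.** For matrices $Y,Y'$ of equal size, write $|Y|=(Y^\top Y)^{1/2}$ and let $\|\cdot\|_*$ be the nuclear norm. The Procrustes formula and the Powers–Størmer inequality give

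$$\min_{S\text{ orthogonal}}\|SY-Y'\|_F^2\le\big\||Y|-|Y'|\big\|_F^2\le\|Y^\top Y-Y'^\top Y'\|_* .$$

Work on the event $\|E\|\le C_1\tau$, where the projections $P$ sum to the identity. Apply the last inequality to $P\Phi$ and $P\Phi'$ within the range of each $P$, and let $S_0$ be the direct sum of the resulting maps. By (9), $\|S_0\Phi-\Phi'\|_F=o_P(1)$. Since $S_0$ commutes with every $P$,

$$\|S_0\mathcal D(E)S_0^\top-\mathcal D(E)\|\le\gamma'\tau/2 .$$

Now rotate the columns of $S_0\Phi$ onto those of $\Phi'$ one at a time. Each step is a plane rotation through an angle $o_P(1)$, and it fixes the columns already aligned. We obtain an orthogonal $S$ with $S\Phi=\Phi'$ and $\|S-S_0\|=o_P(1)$. By (7),

$$\big\|S\,\mathcal D([B,\beta]+E)\,S^\top-\mathcal D([B',\beta]+E)\big\|\le\gamma'\tau/2+o_P(\tau).$$

The error is uniform in $B,B',\beta$. Weyl's inequality completes the proof. ∎

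### A.3 Proof of Theorem 4.1

Write $M=M_f$ and $\tau=\tau(f)$, and let $D,J$ be as in Section 3.2.

**1) A scalar inequality.** We claim that

$$D\,\omega_n\le2|I|\,(J+\tau/n). \tag{10}$$

If $J\ge D/4$, this follows from $\omega_n\le|I|/2$. Otherwise, (5) shows that the chord $L(t)=at+b$ has $|a|\ge(D-2J)/|I|\ge D/(2|I|)$. Using $(f-b)/a$ in (2) gives $\omega_n\le(J+\tau/n)/|a|$, which proves (10).

**2) The two models.** We distinguish whether nonlinearity or noise dominates.

*Case 1: $J>\tau/n$.* Take $u,u'$ from Lemma 3.1. By (10), $|\varepsilon|=|I|J/(4D)\ge\omega_n/16$.

*Case 2: $J\le\tau/n$.* Put $t^\circ=\min I$ and $\varepsilon=\omega_n$. Let the rows of $u$ be the points $h(t)$ for the vertices $t$ of $I^r$, padded to $N$ rows with copies of $t^\circ\mathbf 1$. There are at least $k+1$ such copies. Obtain $u'$ by replacing $k$ of them with $t^\circ\mathbf 1+\varepsilon e_l$, $l=1,\dots,k$. Properties 2 and 3 of Lemma 3.1 hold. By (5) and (10), the entries of $M(u)-M(u')$ are at most $6\tau/n$ in absolute value.

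In both cases, fix $t_*\in I\setminus\{0\}$ independently of $f$, and put

$$\eta=[u,t_*],\qquad \eta'=[u',t_*].$$

These arise from $(N+1)$-by-$(k+1)$ matrices by repeating each row and column at least $\ell$ times. Repetition preserves rank and multiplies each singular value by at least $\ell$.

The rows of the small matrix for $\eta$ lie in $h(\mathbb R^r)\times\mathbb R$, which has dimension $q$. The fixed rows $(h(t),t_*)$, with $t$ a vertex, span this space. So $\eta$ has rank $q$ and $s_q(\eta)\ge c\ell$.

For the small matrix of $\eta'$, take a unit vector $x\in\mathbb R^{k+1}$ and let $a$ be its largest absolute inner product with a row. Property 3 gives $|\varepsilon x_l|\le2a$ for $l\le k$. The constant row gives $|t_*\mathbf 1^\top x|\le a$. Hence $a\ge c|\varepsilon|$. So $\eta'$ has rank $k+1=q'$ and $s_{q'}(\eta')\ge c\ell\omega_n$.

**3) The coupling.** If $\tau=0$, then $f$ is constant and there is nothing to prove. Otherwise, let $X^*$ have i.i.d. entries from $F_{t_*}$, and put $E=f(X^*)-\mathbb Ef(X^*)$. By (3), $E$ satisfies the hypothesis of Lemma 3.2.

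Let $X$ and $X'$ equal $X^*$ outside the corner, and draw their corner entries independently from the required laws. Then

$$f(X)=[M(u),M(t_*)]+E+\Delta,\qquad f(X')=[M(u'),M(t_*)]+E+\Delta' .$$

Each of $\Delta,\Delta'$ is the difference of two centered matrices with independent entries, supported on the corner. By (3), with probability $1-O(1/n)$,

$$\|\Delta\|+\|\Delta'\|\le C\sigma(f)\sqrt{N\theta n}+CA(f)\sqrt{\log n},$$

where $C$ is universal. For a small fixed $\theta$ and large $n$, this is at most $\gamma\tau/2$.

It remains to compare the spectra without $\Delta$ and $\Delta'$. In Case 1, Lemma 3.2 bounds their distance by $\gamma\tau/2$. In Case 2, the two means differ in norm by at most $6\sqrt{Nk}\,\theta\tau$, which is at most $\gamma\tau/2$ for small $\theta$. Weyl's inequality proves (i).

**4) The resolution.** Apply (i) with $q=3$ and $q'=4$. Since $\omega_n$ is bounded, both models belong to $\mathcal H(cn\omega_n)$ for a small $c$.

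Suppose a rule resolved this level. Its two success events and the coupling event would then occur together with probability at least $1/2-o(1)$. On their intersection, $R(s(f(X')))$ would equal both $3$ and $4$. Hence $d_n\ge cn\omega_n$.

For the upper bound, choose $f$ with objective at most $2\omega_n$ in (2). By (3), with probability at least $1-1/n$,

$$\|f(X)-\eta\|+\gamma\tau\le n\sup_I|M(t)-t|+C\tau\le C_2n\omega_n .$$

By Weyl's inequality, counting the coordinates of $s$ above $C_2n\omega_n$ resolves level $3C_2n\omega_n$. ∎

### A.4 Proof of Theorem 4.2

We first record the cost of clipping. Suppose that a possibly unbounded $f$ has bias at most $b$ on $I$ and that $\sup_I\mathbb E_tf^2\le S^2$. Clipping at $\pm S\sqrt{n/\log n}$ changes its mean by at most $S\sqrt{\log n/n}$. Hence

$$\omega_n\le b+4S\sqrt{\log n/n}. \tag{11}$$

**Part (a).** Suppose $F_s$ and $F_t$, with $s\ne t$, have common mass $\kappa>0$. Integrate

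$$(M_f(s)-M_f(t))^2\le2(f-M_f(s))^2+2(f-M_f(t))^2$$

against their minimum. This gives $|M_f(s)-M_f(t)|\le2\sigma(f)/\sqrt\kappa$. So either the bias is at least $|s-t|/4$ or $\sigma(f)\ge c$, which proves the lower bound.

For the upper bound, clip the unbiased function at $\pm n^{1/4}$. The bias is $O(n^{-3/4})$ and the noise level is $O(\sqrt n)$.

**Part (b).** With $w$ trials, $M_f$ is a polynomial of degree at most $w$ in $\pi(t)=e^t/(1+e^t)$. These functions are analytic and bounded on $\mathbb R$, so none equals $t$ on $I$. They form a finite-dimensional space, which is therefore at positive distance from $t$ in $C(I)$.

**Part (c).** Regard $M=M_f$ as a function of the mean $\mu$. Parseval's identity for the Charlier polynomials reads

$$\mathbb E_\mu f^2=\sum_{j\ge0}\frac{\mu^j}{j!}M^{(j)}(\mu)^2 . \tag{12}$$

Substitute $\mu=\frac{\mu_0+\mu_1}2+\frac{\mu_1-\mu_0}2\cos x$, which is a constant multiple of $|1+e^{ix}/\rho|^2$. Then

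$$\log\mu=\text{const}+2\sum_{j\ge1}\frac{(-1)^{j+1}}{j\rho^j}\cos jx .$$

Truncating this series gives a polynomial of degree $m$ in $\mu$ with uniform error $O(\rho^{-m})$. Conversely, the coefficient of $\cos(m+1)x$ shows that every polynomial of degree $m$ has error at least $\rho^{-m-1}/(m+1)$.

Fix $\epsilon\in(0,1)$. For the upper bound, take $m=\lfloor(1-\epsilon)\log n/\log\log n\rfloor$. Estimate the truncated series without bias by replacing $\mu^j$ with the $j$-th falling factorial of the observation. At every point of $[\mu_0,\mu_1]$, the Taylor coefficients of this polynomial are at most $C^m$ in absolute value. So (12) gives $\mathbb E_\mu f^2\le C^mm!=n^{1-\epsilon+o(1)}$. By (11),

$$\omega_n\le C\rho^{-m}+n^{-\epsilon/3}.$$

For the lower bound, take $f$ with objective at most $2\omega_n$ in (2). Then $M$ is entire and $\mathbb E_{\mu_1}f^2\le Cn$. By (12), its $j$-th Taylor coefficient at $\mu_1$ is at most $C\sqrt{n/(\mu_1^jj!)}$ in absolute value.

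With $m=\lceil(1+\epsilon)\log n/\log\log n\rceil$, the Taylor terms beyond degree $m$ total at most $n^{-\epsilon/3}$ on $[\mu_0,\mu_1]$. Hence

$$2\omega_n\ge\frac{\rho^{-m-1}}{m+1}-n^{-\epsilon/3}.$$

In both bounds $\rho^{-m}=n^{-o(1)}$, so the term $n^{-\epsilon/3}$ is negligible. Letting $\epsilon\downarrow0$ proves (c).

**Part (d).** In the variable $z=\mu/(\mu+\phi)$, the probability of a count $x$ is $w_xz^x(1-z)^\phi$, where

$$w_x=\frac{\Gamma(x+\phi)}{\Gamma(\phi)\,x!}\ge\frac c{1+x}.$$

The mean of $f$ and the target are

$$M(z)=(1-z)^\phi\sum_xf(x)w_xz^x,\qquad T(z)=\log\frac{\phi z}{1-z}.$$

*Lower bound.* Take $f$ with objective at most $2\omega_n$. By part (a), $\omega_n\sqrt n\ge c$, so $\mathbb E_{z_1}f^2\le Cn\omega_n^2$. For each $a\in(z_1,\sqrt{z_1})$, Cauchy–Schwarz gives

$$|M(z)|\le C\Big(\sum_xf(x)^2w_xz_1^x\Big)^{1/2}\Big(\sum_xw_x(a^2/z_1)^x\Big)^{1/2}\le C_a\omega_n\sqrt n,\qquad |z|\le a .$$

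Cauchy's estimate on a slightly larger disc gives the same bound for $M'$.

The function $M-T$ has modulus at most $2\omega_n$ on the slit and at most $C\omega_n\sqrt n$ on a fixed neighborhood of it. Fix $\epsilon>0$. The maximum principle for $\log|M-T|$, that is, the two-constants theorem, gives $|M-T|\le C\omega_nn^\epsilon$ on a smaller neighborhood depending only on $\epsilon$. Hence $|M'-T'|\le C_\epsilon\omega_nn^\epsilon$ on the slit.

Since $T'(z)=1/(z(1-z))$, consider the holomorphic function

$$\Psi(z)=z(1-z)M'(z)-1 .$$

Its modulus is at most $C_\epsilon\omega_nn^\epsilon$ on the slit and at most $C_a\omega_n\sqrt n$ on $|z|=a$, while $|\Psi(0)|=1$. Let $\alpha_a$ be the harmonic measure at $0$ of the circle $|z|=a$ in the corresponding slit disc. The two-constants theorem gives

$$1\le C_{a,\epsilon}\,\omega_n\,n^{\epsilon+\alpha_a/2}.$$

By the maximum principle, $\alpha_a\le\alpha/\min_{|z|=a}H(z)$, and the right side tends to $\alpha$ as $a\uparrow\sqrt{z_1}$. Thus $\omega_n\ge n^{-\alpha/2-o(1)}$.

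*Upper bound.* The Green equilibrium measure of the slit [20, Section II.5] is a probability measure $\nu$ on $[z_0,z_1]$ satisfying, for some $\kappa>0$,

$$\int\log\Big|\frac{\sqrt{z_1}\,(z-y)}{z_1-yz}\Big|\,d\nu(y)=-\kappa\,(1-H(z)),\qquad z\in\Omega .$$

Let $m=\lfloor\log n/(2\kappa)\rfloor$. Choose points $y_1,\dots,y_m$ on the slit whose empirical law tends to $\nu$, and put

$$\mathcal B(z)=\prod_{j=1}^m\frac{\sqrt{z_1}\,(z-y_j)}{z_1-y_jz}.$$

Then $|\mathcal B|=1$ on the circle, and $|\mathcal B|=n^{-(1-H)/2+o(1)}$ locally uniformly in $\Omega$.

Since $\Omega$ is conformally an annulus, the level sets of $H$ are analytic Jordan curves around the slit. The maximum principle inside these curves gives $|\mathcal B|\le n^{-1/2+o(1)}$ on the slit.

Fix $\alpha'\in(0,\alpha)$ and let $\mathcal C=\{H=\alpha'\}$. The closed region bounded by $\mathcal C$ is simply connected and omits $0$ and $1$, so $T$ is holomorphic near it. Define

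$$\widetilde M(z)=\frac1{2\pi i}\oint_{\mathcal C}\frac{\mathcal B(\zeta)-\mathcal B(z)}{\mathcal B(\zeta)(\zeta-z)}\,T(\zeta)\,d\zeta .$$

This function is holomorphic near the closed disc and is real on the real axis. On the slit, Cauchy's formula gives

$$|\widetilde M(z)-T(z)|\le\frac{C|\mathcal B(z)|}{\min_{\mathcal C}|\mathcal B|}\le n^{-\alpha'/2+o(1)}.$$

On the circle, $|\widetilde M|\le S$ with $S=n^{(1-\alpha')/2+o(1)}$.

Expand $(1-z)^{-\phi}\widetilde M(z)=\sum_xa_xz^x$. Then $|a_x|\le CSz_1^{-x/2}$. Put $f(x)=a_x/w_x$ for $x\le C_3\log n$, and $f(x)=0$ otherwise. For large $C_3$, the mean of $f$ is within $S/n$ of $\widetilde M$ on the slit. Moreover,

$$\mathbb E_zf^2\le\sum_{x\le C_3\log n}\frac{a_x^2z_1^x}{w_x}\le CS^2\log^2n .$$

By (11), $\omega_n\le n^{-\alpha'/2+o(1)}$. Letting $\alpha'\uparrow\alpha$ proves (d). ∎

### A.5 Proof of Theorem 4.3

**1) Matching all transformations.** We build an equal-weight quadrature rule, in the spirit of [21]. Let $k=K-1$. Choose a nonzero interior point $t_*$ of $I$ and a vector $v\in\mathbb R^k$ with rationally independent coordinates. For small $|\lambda|$, the point $x(\lambda)=t_*\mathbf 1+\lambda v$ lies in $I^k$.

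Let $\psi(x)\in\mathbb R^m$ list the nonconstant monomials of degree at most $2w$ in $\pi(x_1),\dots,\pi(x_k)$, where $\pi$ is the logistic function. We claim that the vectors $\frac d{d\lambda}\psi(x(\lambda))$ span $\mathbb R^m$.

If they did not, a nonzero polynomial in the $\pi(x_l)$ would vanish along the curve. After clearing denominators, so would a nonzero polynomial in the $e^{x_l}$. Along the curve, its monomials are exponentials in $\lambda$ with distinct exponents, by rational independence. Such exponentials are linearly independent, which is a contradiction.

Choose $\lambda_1,\dots,\lambda_m$ at which the derivatives form a basis. By the inverse function theorem, the sums $\sum_a\psi(x(\lambda_a'))$ cover a neighborhood of $y=\sum_a\psi(x(\lambda_a))$. Fix $\varepsilon>0$ with $t_*+\varepsilon\in I$. For a large integer $W$, we can then solve

$$\sum_{a=1}^m\psi(x(\lambda'_a))=y+\frac1W\sum_{l=1}^k\big(\psi(t_*\mathbf 1+\varepsilon e_l)-\psi(t_*\mathbf 1)\big).$$

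Let the rows of $u$ be $W$ copies of each $x(\lambda_a')$ and $k$ copies of $t_*\mathbf 1$. Let the rows of $u'$ be $W$ copies of each $x(\lambda_a)$ and the $k$ points $t_*\mathbf 1+\varepsilon e_l$. Append to both one common row $x(\lambda)$ with $\lambda\ne0$.

The sums of $\psi$ over the rows of $u$ and $u'$ agree. Every $M_f$ is a polynomial of degree at most $w$ in $\pi$, so $M_f(u)$ and $M_f(u')$ are matched for every $f$.

The matrices $\eta=[u,t_*]$ and $\eta'=[u',t_*]$ have ranks $2$ and $K$. Since $u$ and $u'$ do not depend on $n$, their nonzero singular values are at least $cn$.

**2) Uniformity of the noise.** Use the coupling of Section A.3. The matrices $E_f,\Delta_f,\Delta_f'$ defined there are linear in $f$ and vanish for constant $f$. After scaling, assume $A(f)=1$. For the noise terms we may also shift $f$ into $[0,1]^{w+1}$.

Apply (3) to the $w+1$ indicator functions. With probability $1-o(1)$, for all such $f,\tilde f$,

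$$\|E_f-E_{\tilde f}\|\le C\sqrt n\,\|f-\tilde f\|_\infty,\qquad \|\Delta_f\|+\|\Delta'_f\|\le C\sqrt{\theta n},$$

with $C$ independent of $\theta$. Choose $\theta$ so that the second bound is at most $\gamma\sqrt n/4$. Choose a finite net of $[0,1]^{w+1}$ so that every $f$ has a net point $\tilde f$ for which the first bound is at most $\gamma\sqrt n/4$.

Apply Lemma 3.2 to $E_{\tilde f}$ at each net point, with $\tau=\sqrt n$ and $\gamma'=\gamma/4$. That lemma holds for all matched pairs and all backgrounds at once, so it covers the means of every $f$. Replacing $E_{\tilde f}$ by $E_f$ in both models and restoring $\Delta_f,\Delta_f'$ gives a total error of at most $\gamma\sqrt n$. ∎

### A.6 Proof of Proposition 4.4

The function $M=M_f$ is continuous by C2 and the moment bound. It is nonconstant because each family has a strictly monotone likelihood ratio.

If $M$ were affine, a rescaling and shift of $f$ would be unbiased for $t$. Theorem 4.2(a) would then give $\omega_n=O(n^{-1/2})$, contradicting parts (b)–(d). So $M$ is not affine, and $J>0$ by (5).

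Take $u$ from Lemma 3.1, choose $t_*\in I$ with $t_*M(t_*)\ne0$, and let $\eta=[u,t_*]$. As in Section A.3, $\eta$ has rank $q$ and $s_q(\eta)\ge cn$.

By property 4 of Lemma 3.1 and $M(t_*)\neq0$, the matrix $M(\eta)$ has rank $q'=1+\binom q2$. It is obtained by repeating the rows and columns of a fixed matrix, so $s_{q'}(M(\eta))\ge cn$.

By (4), $\|f(X)-M(\eta)\|=O_P(\sqrt n)$. Therefore, with probability tending to one,

$$s_{q'}(f(X))^2-s_{q'+1}(f(X))^2\ge cn^2>\delta ,$$

and so $\hat q\ge q'$. ∎

## References

1. L. Wang and L. Carvalho. Deviance matrix factorization. arXiv:2110.05674.
2. A. Onatski. Determining the number of factors from empirical distribution of eigenvalues. *Rev. Econ. Stat.* 92, 2010.
3. R. P. McDonald and K. S. Ahlawat. Difficulty factors in binary data. *Br. J. Math. Stat. Psychol.* 27, 1974.
4. C. Huang and Y. Gu. From good starts to optimal inference: generalized latent factor models with missing data. arXiv:2609.11740.
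5. D. I. Warton. Why you cannot transform your way out of trouble for small counts. *Biometrics* 74, 2018.
6. F. W. Townes, S. C. Hicks, M. J. Aryee and R. A. Irizarry. Feature selection and dimension reduction for single-cell RNA-Seq based on a multinomial model. *Genome Biol.* 20, 2019.
7. T. Kenney, H. Gu and T. Huang. Poisson PCA: Poisson measurement error corrected PCA, with application to microbiome data. *Biometrics* 77, 2021.
8. D. Guillot, A. Khare and B. Rajaratnam. Preserving positivity for rank-constrained matrices. *Trans. Amer. Math. Soc.* 369, 2017.
9. L. T. Liu, E. Dobriban and A. Singer. ePCA: high dimensional exponential family PCA. *Ann. Appl. Stat.* 12, 2018.
10. B. Landa, T. T. C. K. Zhang and Y. Kluger. Biwhitening reveals the rank of a count matrix. *SIAM J. Math. Data Sci.* 4, 2022.
11. A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46, 2018.
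12. M. J. Feldman. Spectral properties of elementwise-transformed spiked matrices. arXiv preprint, 2023.
13. Y. Chen and X. Li. Determining the number of factors in high-dimensional generalized latent factor models. *Biometrika* 109, 2022.
14. Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
15. Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.
16. S. D. Fisher and C. A. Micchelli. The $n$-width of sets of analytic functions. *Duke Math. J.* 47, 1980.
17. E. Ali. Sharp minimax rates and adaptive estimation of latent proportions in bivariate Poisson mixtures. arXiv:2611.26047.
18. A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44, 2016.
19. R. Latała. Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.* 133, 2005.
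20. E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.
21. P. D. Seymour and T. Zaslavsky. Averaging sets: a generalization of mean values and spherical designs. *Adv. Math.* 52, 1984.
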